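# A Necessary and Sufficient Condition for Continuous Synthesis of Driftless Objects with at Least Three Controls

Claude

*Autonomous unpublished manuscript*

In Boltyanski's regular synthesis [6], the cost depends continuously on the initial point, but the trajectory may jump. We ask when a synthesis to a point can be chosen without jumps, allowing arrival at any lower cell and at any angle. For every smooth object, the region of such a synthesis must be diffeomorphic to $R^n$. This condition is also sufficient for driftless objects with at least three pointwise independent, bracket generating control fields and a control set containing a neighborhood of zero. The feedback can be taken continuous off a single ray. For two controls we prove local existence.

*Keywords:* Regular synthesis; Discontinuous feedback; Brockett's condition; Nonholonomic objects

## 1. CONTINUOUS SYNTHESIS

Let a controlled object

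$$\dot x=f(x,u),\qquad x\in G,\quad u\in U\subset R^r, \tag{1}$$

be given on an open set $G\subset R^n$, with a terminal point $x_1\in G$. We assume that $f$ is smooth on $G\times R^r$. Throughout, *smooth* means $C^\infty$, and a function is smooth on a set if it has a smooth extension near each point of that set.

In [6], regular synthesis is extended from time-optimality to an arbitrary Lagrange index

$$J=\int_{t_0}^{t_1} f^0(x(t),u(t))\,dt. \tag{2}$$

Conditions (A)–(D) of [6] describe cells and trajectories and do not involve $f^0$. Condition (F) requires (2) to be continuous in the initial point. Once $f^0$ is free, one may ask for a single synthesis that satisfies (F) for *every* index. This leads us to require continuity of the trajectories themselves.

**DEFINITION 1** A *synthesis* in $G$ consists of a function $v:G\setminus\{x_1\}\to U$ and sets $\{x_1\}\subset P^0\subset\dots\subset P^n=G$, closed in $G$, with the following properties.

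(A) Each $P^i\setminus P^{i-1}$ is an embedded $i$-dimensional manifold, possibly empty (here $P^{-1}=\emptyset$). Its components, other than $\{x_1\}$, are called *cells*.

(B) Each cell is of the first or the second type. The type is first in dimension $n$ and second in dimension $0$.

(C) On an $i$-dimensional cell of the first type, $v$ is smooth, the field $f(x,v(x))$ is tangent to the cell, and its trajectories reach $P^{i-1}$ in finite time. To an $i$-dimensional cell $\tau$ of the second type is assigned an $(i+1)$-dimensional cell $\Sigma(\tau)$ of the first type. The function $v$ is smooth on $\tau\cup\Sigma(\tau)$, and from each point of $\tau$ a trajectory passes at once into $\Sigma(\tau)$.

(D) The *indicated* trajectories, obtained by following these rules, reach $x_1$ after finitely many passages between cells. The number of passages is bounded on compact sets of initial points.

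Let $T(x)$ be the arrival time from $x$, and $\Phi_t(x)$ the position at time $t$, with $\Phi_t(x)=x_1$ for $t\ge T(x)$. The synthesis is *continuous* if $T$ and $(t,x)\mapsto\Phi_t(x)$ are continuous.

A smooth regular synthesis of [6] satisfies (A)–(D) if its exceptional set $N$ is empty and its cells are locally finite. We do not require, as [6] does, that all trajectories of a cell reach the same cell, of one dimension less, at a nonzero angle. Our construction uses this freedom.

There are two classical obstructions to stabilization by a continuous *feedback*. The global one is that the region of attraction is diffeomorphic to $R^n$ [14, 18]. The local one is Brockett's condition [7], which excludes all nonholonomic objects with independent control fields and no drift. It still applies to discontinuous feedback if Filippov solutions are used [11, 16]. Coron [9] overcame it by time-dependent feedback. The static feedbacks of [3, 8, 15, 17] also overcome it, but those results do not give continuous dependence on the initial point. Discontinuities forced by the topology of the state space are studied in [4].

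We show that the global obstruction persists for continuous synthesis (Theorem 1). For driftless objects with at least three independent, bracket generating fields, it is the only obstruction (Theorem 2).

## 2. NECESSARY CONDITION

**THEOREM 1** *If object (1) has a continuous synthesis in $G$, then $G$ is diffeomorphic to $R^n$.*

*Proof* The argument is a form of engulfing. Call a compact set *small* if it lies in an open subset of $G$ diffeomorphic to $R^n$. By the Brown–Stallings theorem (see [14]), a manifold whose compact sets are all small is diffeomorphic to $R^n$. Call $A$ *invariant* if $\Phi_t(A)\subset A$ for $t\ge0$. By continuity, the trajectories starting in a compact set fill a compact invariant set $C\ni x_1$. It suffices to prove that $C$ is small.

Let $G_i$ be the union of $x_1$, the cells of the first type of dimension $\le i$, and the cells of the second type of dimension $<i$. It is invariant by (C). It is closed, since $i$-dimensional cells are open in $P^i$. Also $G_0=\{x_1\}$ and $G_n=G$.

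Fix $i\ge1$. For $x\in G_i$, let $\nu(x)$ be the greatest $k$ for which there are moments $0<t_1<\dots<t_k$ and $i$-dimensional cells $\sigma_j$ of the first type with

$$\Phi_{t_j}(x)\in\sigma_j,\qquad \sigma_j\ne\sigma_{j+1}. \tag{3}$$

The function $\nu$ vanishes exactly on $G_{i-1}$, does not increase along trajectories, and is bounded on $C\cap G_i$. Relations (3) persist for $x'\in G_i$ near $x$, so $\nu$ is lower semicontinuous. Hence the sets $A_k=\{x\in C\cap G_i:\nu(x)\le k\}$ form a finite chain of compact invariant sets from $C\cap G_{i-1}$ to $C\cap G_i$.

In a maximal sequence (3), $\sigma_1$ is the cell along which the trajectory begins. If $x'$ is near $x$ and $\nu(x')=\nu(x)\ge1$, the same sequence is maximal for $x'$. Therefore, near each of its points, $A_k\setminus A_{k-1}$ lies in one cell of the first type or in one set $\tau\cup\Sigma(\tau)$. By a partition of unity, $f(x,v(x))$ extends from $A_k\setminus A_{k-1}$ to a smooth field $Y$ on a neighborhood of this set in $G\setminus A_{k-1}$.

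Suppose that $A_{k-1}\subset O$, where $O$ is open and diffeomorphic to $R^n$. The set

$$Z=\{x\in A_k:\ \Phi_t(x)\notin O\text{ for some }t\ge0\}$$

is compact and misses $A_{k-1}$. Take a smooth $\chi\ge0$, compactly supported in the domain of $Y$ and equal to $1$ on $Z$. The flow of $\chi Y$ moves the points of $A_k$ forward along indicated trajectories, at the original speed while they are in $Z$. A point outside $Z$ never enters it. So at time $\max_C T$ this flow carries $A_k$ into $A_k\setminus Z\subset O$. Thus $A_k$ is small. Induction on $k$ and $i$ completes the proof. ■

## 3. RECTIFICATION OF A HORIZONTAL FIELD

From now on the object is

$$\dot x=\sum_{j=1}^r u^jf_j(x),\qquad 0\in\operatorname{int}U. \tag{4}$$

The fields $f_j$ are assumed independent at every point and *bracket generating*, *i.e.*, together with their iterated brackets they span $R^n$ everywhere. They define a distribution $D$ of rank $r$, whose sections are called *horizontal*.

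**DEFINITION 2** A smooth horizontal field $Y$ without zeros is *nondegenerate* if the fields $(\operatorname{ad}Y)^kf_j$, $k\ge0$, span $R^n$ at every point.

This property depends only on $D$ and the direction of $Y$. On a compact set, it persists under $C^\infty$-small horizontal perturbations. We use the following case of a theorem of Coron [10].

**CORON'S THEOREM** *Nondegenerate fields are dense, in the Whitney $C^\infty$ topology, among horizontal fields without zeros.*

Suppose that $\partial_s$ is horizontal in coordinates $(s,y)\in R\times R^{n-1}$. We denote by $B(s,y)$ the matrix whose columns are the $y$-components of the $f_j$. Then $\partial_s$ is nondegenerate exactly when the columns of $B,\partial_sB,\partial_s^2B,\dots$ span $R^{n-1}$ everywhere.

The next lemma inserts a plug into a flow box. Its Step 2 combines the Ambrose–Singer holonomy argument with the generation of diffeomorphisms by horizontal flows, as in Agrachev and Caponigro [1]. For related flexibility of individual embedded curves, see [13].

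**MAIN LEMMA** *Let $I$ be an open interval and $W\subset R^{n-1}$ an open set. Let $D$ be a distribution as above on $I\times W$, of rank $r\ge3$, for which $\partial_s$ is nondegenerate. Let $Y$ be a smooth field with $ds(Y)>0$, equal to $\partial_s$ outside a compact set. Then some compactly supported diffeomorphism of $I\times W$ carries $Y$ to a nondegenerate horizontal field.*

*Proof* The trajectories of $Y$ have the form $s\mapsto\Psi_0(s,y)=(s,\gamma_s(y))$. Here $\gamma_s$ is the identity near the left end of $I$ and a fixed *transition map* $\gamma$ near the right end. Choose an open set $W_0$, with compact closure in $W$, containing the support of this isotopy. All diffeomorphisms of $W$ below have compact support in $W_0$, and all limits are in $C^\infty$.

Say that $\eta$ is *realized* in an open interval $I_1\subset I$ by a diffeomorphism $\Psi$ of $I\times W$ if $\Psi_*\partial_s$ is horizontal and, for some $[s',s'']\subset I_1$:

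- $\Psi$ is the identity for $s\le s'$, and for $y$ outside a compact subset of $W_0$;
- $\Psi(s,y)=(s,\eta(y))$ for $s\ge s''$.

Realizations in consecutive intervals can be composed. It is enough to realize $\gamma$ with $\Psi_*\partial_s$ nondegenerate, for then $\Psi\circ\Psi_0^{-1}$ is the required map.

*Step 1: motions inside a cross-section.* Let $\varphi:W\to I_1$ be smooth and equal to a constant $s_*$ outside a compact subset of $W_0$. Let $E_\varphi(y)$ be the column space of $B(\varphi(y),y)$. Let $\Gamma_\varphi$ be the group generated by the flows of sections of $E_\varphi$ compactly supported in $W_0$. We claim that each $\eta\in\Gamma_\varphi$ is a limit of maps realized in $I_1$.

Conjugating by a diffeomorphism compactly supported in $I_1\times W_0$ and preserving $y$, we may assume $\varphi\equiv s_*$. Write $\eta$ as the time-one map of $\dot y=B(s_*,y)a(t,y)$, with $a$ smooth and compactly supported in $(0,1)\times W_0$. The equation

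$$\frac{dy}{ds}=\frac1\varepsilon B(s,y)\,a\Big(\frac{s-s_*}{\varepsilon},y\Big)$$

realizes a map that tends to $\eta$ as $\varepsilon\to0$.

*Step 2: choice of the cross-section.* Fix $s_0\in I$. We claim that each $y_0\in W_0$ has a neighborhood $V$ and a number $\delta>0$ with the following property. For **every** open interval $I_1\subset(s_0-\delta,s_0+\delta)$, the flow of any field compactly supported in $V$ consists of limits of maps realized in $I_1$.

Take affine coordinates $y=(b,z)\in R^{r-1}\times R^{n-r}$, centered at $y_0$, with $D(s_0,y_0)=\{dz=0\}$. For small $\delta$, the set $|s-s_0|\le\delta$, $|b|\le\delta$, $|z|\le4\delta$ lies in $I\times W_0$. On it $D$ is spanned by $\partial_s$ and

$$X_j=\partial_{b^j}+A_j(s,b,z)\,\partial_z,\qquad j=1,\dots,r-1,$$

where the matrix $(A_j)$ has norm at most $1$. Put $V=\{|b|<\delta,\ |z|<\delta\}$ and $\Delta=\{b=0,\ |z|\le2\delta\}$. We shall take $\varphi=\varphi(b)$ for $|b|\le\delta$, $|z|\le4\delta$, and extend it by a cutoff.

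Let $\Lambda(y)$ be the span of the vectors $(\eta^*Z)(y)$, where $\eta\in\Gamma_\varphi$ and $Z$ is a section of $E_\varphi$. The family $\Lambda$ is $\Gamma_\varphi$-invariant. On $W_0$ it contains $E_\varphi$ and the brackets of its sections. Each point of $V$ can be moved into $\Delta$ by $\Gamma_\varphi$. Hence $\Lambda=R^{n-1}$ on $V$ as soon as $\Lambda$ contains the $z$-directions on $\Delta$. We now arrange this.

Consider a path $\pi=(s(t),b(t))$, $0\le t\le1$. Here $b$ is a polygon of length less than $\delta$ starting at $0$, and $s(t)\in I_1$ is constant on each side. Let $H_\pi$ be the time-one map of $\dot z=\sum_j\dot b^jA_j(s,b,z)$. For $i\ne j$, $\alpha\in R^{r-1}$ and $\bar s\in I_1$, form the $z$-directed field

$$K=[X_i,X_j]+\alpha_i[\partial_s,X_j]-\alpha_j[\partial_s,X_i]$$

and the vector

$$\big(DH_\pi(z)\big)^{-1}K\big(\bar s,b(1),H_\pi(z)\big). \tag{5}$$

Since $r-1\ge2$, linear combinations of the fields $K$ give all pairwise brackets of $\partial_s,X_1,\dots,X_{r-1}$. So the span of the vectors (5) contains the pull-backs of these brackets to a point $(s_1,0,z)$, $s_1\in I_1$, by all short compositions of the flows of these fields. Differentiating with respect to the flow times, we obtain all iterated brackets of length at least two. These are $z$-directed and, together with $D$, span $R^n$. Thus the vectors (5) span $R^{n-r}$.

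By compactness, finitely many choices of $(\pi,\bar s,\alpha,i,j)$ suffice for all points of $\Delta$. They still suffice after a small displacement of the vertices, and after a change of $s(t)$ within $I_1$ on a set of small measure.

Displace the vertices so that the sides are nondegenerate, any two sides share at most one point, and the polygons have distinct end points. Remove short pieces around all vertices and intersections. The remaining closed segments and the end points are pairwise disjoint. So there is a smooth $\varphi(b)$ with values in $I_1$ that takes the prescribed value $s$ on each segment, and has value $\bar s$ and gradient $\alpha$ at each end point.

Replace $s(t)$ by $\varphi(b(t))$. Then $H_\pi$ is the restriction of an element of $\Gamma_\varphi$. At the end point, $K$ is the bracket of the sections $X_i(\varphi(b),b,z)$ and $X_j(\varphi(b),b,z)$ of $E_\varphi$. Hence the vectors (5) lie in $\Lambda$, and $\Lambda=R^{n-1}$ on $V$.

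A field compactly supported in $V$ is therefore a finite sum of fields $a\,\eta^*Z$, with scalar functions $a$ compactly supported in $V$. The flows of these summands lie in $\Gamma_\varphi$. The Lie–Trotter product formula and Step 1 prove the claim.

*Step 3: approximate realization.* Cover the support of the isotopy $\gamma_s$ by finitely many sets $V$. Put $I'=(s_0-\delta,s_0+\delta)$, with the least of the numbers $\delta$. By a partition of unity and the product formula, $\gamma$ is a limit of finite compositions of flows, each supported in one $V$. Assign consecutive subintervals of $I'$ to the factors. By Step 2, $\gamma$ is a limit of maps realized in $I'$.

These realizations can be made nondegenerate. Indeed, if $\Psi$ is one of them, $\partial_s$ is horizontal for $\Psi^*D$ and nondegenerate outside a compact subset of $I'\times W_0$. Take a cutoff $\chi$, compactly supported in $I'\times W_0$ and equal to $1$ near that subset. By Coron's theorem there is a field $\tilde Y$, nondegenerate for $\Psi^*D$, as close to $\partial_s$ as we wish. Then $\partial_s+\chi(\tilde Y-\partial_s)$ is nondegenerate everywhere. Let $\Psi_1$ parametrize its trajectories as $\Psi_0$ does for $Y$. The composition $\Psi\circ\Psi_1$ is a nondegenerate realization of a nearby map.

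*Step 4: correction.* It remains to realize an arbitrary $\eta$ close to the identity in a fixed interval $I''$ to the right of $I'$. Take a nonzero smooth $\beta\ge0$ compactly supported in $I''$. For $\xi\in R^{n-1}$, let $F(y,\xi)$ be the final value of the solution of

$$\frac{d\bar y}{ds}=\beta(s)B(s,\bar y)B(s,y)^T\xi$$

starting at $y$. Then $F(y,0)=y$, and $\partial_\xi F(y,0)=\int\beta BB^Tds$ is positive definite by nondegeneracy. By the implicit function theorem, $F(y,\xi(y))=\eta(y)$ has a $C^\infty$-small solution $\xi(y)$, vanishing where $\eta(y)=y$. The map $(s,y)\mapsto(s,\bar y(s))$ is close to the identity. So it is a diffeomorphism and a nondegenerate realization of $\eta$. ■

**LEMMA 1** *If $r\ge3$ and $G$ is diffeomorphic to $R^n$, then $G$ has global coordinates $(s,y)\in R\times R^{n-1}$ in which $\partial_s$ is horizontal and nondegenerate.*

*Proof* Identify $G$ with $R^n$. Coron's theorem gives a nondegenerate field $Y_0$. Since $R^n$ is contractible, there is a smooth homotopy $Y_t$ of fields without zeros from $Y_0$ to a constant field $Y_1$. We need a diffeomorphism of $R^n$ carrying $Y_1$ to a nondegenerate horizontal field.

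First consider any such homotopy, with arbitrary $Y_1$, that is stationary outside a compact subset $C$ of an open set $O$. Given $t$, cover $C$ by finitely many small flow boxes of $Y_t$ in $O$, with a subordinate partition of unity $\chi_1,\dots,\chi_l$ on $C$. For $t',t''$ near $t$, the fields

$$Z_j=Y_{t'}+(\chi_1+\dots+\chi_j)(Y_{t''}-Y_{t'})$$

are close to $Y_t$. So $Z_{j-1}$ has a flow box in $O$ containing the support of $\chi_j$, and $ds(Z_j)>0$ in that box. If $Z_{j-1}$ is nondegenerate for a pull-back of $D$, the Main Lemma makes $Z_j$ nondegenerate for a further pull-back. Finitely many such steps lead from $Y_0$ to $Y_1$. The resulting diffeomorphism has compact support in $O$.

In general, take a smooth $\beta:R^n\to[0,1]$, equal to $0$ near the spheres $|x|=0,2,4,\dots$ and to $1$ near the spheres $|x|=1,3,5,\dots$. Perform first the homotopy $Y_{t\beta(x)}(x)$ and then $Y_{\beta(x)+t(1-\beta(x))}(x)$. Each splits into compactly supported homotopies in a locally finite family of disjoint open sets, and we treat these sets separately. ■

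## 4. SUFFICIENT CONDITION

We first bring all trajectories onto the line $L=\{y=0\}$ and then travel along $L$, backwards if necessary. The use of a reference motion with controllable linearization comes from Coron's return method [9]. The next lemma adapts Korobov's controllability function [12].

**LEMMA 2** *Let $\partial_s$ be horizontal and nondegenerate. Near $L$ there are a continuous horizontal field $X$ and a continuous function $h\ge0$, both smooth off $L$, such that $ds(X)=1$, $X=\partial_s$ on $L$, $h$ vanishes exactly on $L$, and $Xh\le-1/2$ off $L$.*

*Proof* Put $B_0(s)=B(s,0)$, $w(t)=e^{-1/t}$, and

$$Q(s,\theta)=\int_s^\theta w(\theta-t)B_0(t)B_0(t)^Tdt,\qquad h=\theta-s\in(0,1/2].$$

The constants below are locally uniform in $s$. Nondegeneracy and Taylor's formula give $\int_s^{s+\varepsilon}B_0B_0^Tdt\ge c\,\varepsilon^{2k+1}$ for some $k$ and all small $\varepsilon$, in the sense of quadratic forms. Also $w(\theta-t)\ge e^{-2}w(h)$ for $s\le t\le s+h^2$, and $w'\ge w$ on $(0,1)$. Hence, for small $h$ and $\kappa=4k+2$,

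$$c_1h^\kappa w(h)\le Q\le c_2w(h),\qquad \partial_\theta Q\ge Q. \tag{6}$$

For $y\ne0$, the function $q=y^TQ^{-1}y$ tends to infinity as $\theta\to s$, and $\partial_\theta q\le-q$. So near $L$ the equation $q=1$ defines a smooth function $\theta(s,y)$, and $h=\theta-s\to0$ as $y\to0$. Put $p=Q^{-1}y$ and define $X$ by

$$\dot s=1,\qquad \dot y=-w(h)B(s,y)B_0(s)^Tp.$$

From $q=1$ and (6) we have $|y|^2\le c_2w(h)$ and $|p|^2\le(c_1h^\kappa w(h))^{-1}$. Thus $\dot y\to0$ as $y\to0$, and $X$ extends continuously to $L$.

Differentiating $q=1$ along $X$ and using $\|B-B_0\|\le c_3|y|$, we find

$$(-\partial_\theta q)\,\dot\theta\le w(h)\big(-|B_0^Tp|^2+2c_3|p||y||B_0^Tp|\big)\le c_3^2w(h)|p|^2|y|^2\le c_4w(h)h^{-\kappa}.$$

The last expression tends to zero with $h$, and $-\partial_\theta q\ge1$. Therefore $\dot h=\dot\theta-1\le-1/2$ near $L$. ■

It follows that no trajectory of $X$ leaves $L$. A trajectory starting close enough to a point of $L$ reaches $L$ within the time $2h$.

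**THEOREM 2** *Let $r\ge3$ and $x_1\in G$. Object (4) has a continuous synthesis in $G$ if and only if $G$ is diffeomorphic to $R^n$. In that case the synthesis can be chosen so that:*

(i) *$v$ is smooth off a properly embedded line through $x_1$, and continuous off one closed ray of this line issuing from $x_1$;*

(ii) *with $v(x_1)=0$, the indicated trajectories are the only absolutely continuous forward solutions of $\dot x=f(x,v(x))$;*

(iii) *for every continuous $f^0$, index (2) along the indicated trajectories is continuous in the initial point.*

*Proof* Necessity is Theorem 1. For sufficiency, take the coordinates of Lemma 1 with origin $x_1$. By a cutoff that changes nothing near $L$, extend the field of Lemma 2 to a horizontal field $X=\partial_s+Z$ on $G$. We arrange that $ds(Z)=0$, $|Z|\le1$, and $Z=0$ for $|y|\ge1$.

For $k=1,2,\dots$, choose $\rho_k\in(0,1/8)$ so that all trajectories of $X$ starting in the set $k\le s\le k+1/8$, $|y|\le2\rho_k$ reach $L$ before $s=k+1/2$. Consider the boxes

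$$O_k=\{k-1/4<s<k,\ \ \rho_k/2<|y|<k+1\}.$$

In $O_k$ take a field as in the Main Lemma whose transition map is radial, does not increase $|y|$, and sends the points with $|y|\le k$ to points with $|y|\le\rho_k$. The Main Lemma turns it into a horizontal field $Y_k$, equal to $\partial_s$ near the boundary. All trajectories of $Y_k$ cross the box, with the same transition map.

Take a smooth $\chi:G\to[0,1]$ that vanishes on the boxes and equals $1$ near $L$ and outside the strips $k-3/8<s<k+\rho_k$. Put

$$X^*=Y_k\ \text{ in }O_k,\qquad X^*=\partial_s+\chi Z\ \text{ elsewhere}.$$

This field is horizontal, continuous, smooth off $L$, and equal to $X$ near $L$.

Every trajectory of $X^*$ reaches $L$. Indeed, $s\to+\infty$ along it. The quantity $\max(|y|,1)$ increases neither outside the boxes nor as a result of crossing one. So $|y|\le k$ at $s=k-1/4$ for some large $k$. The lateral boundary of $O_k$ consists of trajectories, and hence $|y|\le\rho_k$ at $s=k$. Then $|y|\le2\rho_k$ at $s=k+\rho_k$. From there until $s=k+1/2$ we have $X^*=X$, and the choice of $\rho_k$ applies.

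Write $X^*=\sum u^j(x)f_j(x)$, and choose a smooth $\lambda:G\to(0,1]$ with $\pm\lambda u\in U$. Define

$$v=-\lambda u\ \text{ on }\{y=0,\ s>0\},\qquad v=\lambda u\ \text{ at the other points of }G\setminus\{x_1\}.$$

Take $P^0=\{x_1\}$ and $P^1=\dots=P^{n-1}=L$. The cells are $G\setminus L$ and the two open rays of $L$, all of the first type. Conditions (A)–(D) and (i) hold. Solutions are unique off $L$ by smoothness, cannot leave $L$ because $h$ decreases, and satisfy $\dot s=-\lambda\operatorname{sign}s$ on $L$. This proves (ii).

The continuous field $\lambda X^*$ has unique forward solutions, so they depend continuously on the initial point. Let $t_*(x)$ be the first moment on $L$. It is lower semicontinuous because $L$ is closed. If $x'$ is near $x$, then at the moment $t_*(x)$ the trajectory of $x'$ is near a point of $L$, and by Lemma 2 it reaches $L$ soon afterwards. Hence $t_*$ is continuous, and so is the coordinate $s_*(x)$ of the arrival point.

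The remaining motion and its duration depend continuously on $s_*$, including at $s_*=0$. Thus $T$ and $\Phi$ are continuous. Finally, (2) is the sum of $\int_0^{t_*}f^0(x,\lambda u(x))\,dt$ and a continuous function of $s_*$. This proves (iii). ■

By continuity of $T$ and $\Phi$, the point $x_1$ is Lyapunov stable. So $v$ is a static feedback that stabilizes $x_1$ globally and in finite time.

*Remark* Let $f^0\ge0$ be a smooth function whose zero set is the closure of the graph of $v$. The indicated processes have $J=0$ and are therefore optimal for this Lagrange problem. They satisfy the Maximum Principle with $\psi_0=-1$, $\psi\equiv0$. We do not claim optimality for an index prescribed in advance.

**THEOREM 3** *For $r\ge2$, object (4) has a continuous synthesis with properties (i)–(iii) in some arbitrarily small neighborhoods of $x_1$.*

*Proof* Rectify a nondegenerate field near $x_1$ and apply Lemma 2. For small $\varepsilon$, the set $\{s>-\varepsilon,\ s+2h<\varepsilon\}$ is a small neighborhood of $x_1$, since $|y|^2\le c_2w(h)$. The trajectories of $X$ stay in it until they reach $L$. Define $v$ as in the preceding proof, with $X^*=X$. The same argument applies. ■

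The ray in (i) cannot be replaced by a compact set. This follows from the degree argument underlying Brockett's condition.

**THEOREM 4** *Let $r<n$, and let object (4) have a continuous synthesis in $G$. Let $S$ be the closure in $G$ of the set formed by $x_1$ and the discontinuity points of $v$. Then the component of $S$ containing $x_1$ is not compact.*

*Proof* Otherwise there is an open set $\Omega\ni x_1$, with compact closure in $G$, whose boundary misses $S$. The field $F=f(x,v(x))$ is continuous near $\partial\Omega$, and by (C) it has no zeros there. For $t>0$, the fields $(\Phi_t(x)-x)/t$ do not vanish on $\partial\Omega$. They tend uniformly to $F$ as $t\to0$ and equal $(x_1-x)/t$ for large $t$. So $F$ has degree $(-1)^n$ on $\partial\Omega$.

Extend $F$ from $\partial\Omega$ to a continuous horizontal field on $\overline\Omega$. Since $G$ is contractible and $r<n$, there is a continuous field $e$ that is nowhere horizontal. For $\varepsilon>0$, the field $F+\varepsilon e$ has no zeros in $\overline\Omega$. Hence the degree is zero, a contradiction. ■

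## 5. EXAMPLES

*Example 1* Consider the object

$$\dot x=u,\qquad \dot z=x\times u,\qquad x,z\in R^3,\quad |u|\le1.$$

It violates Brockett's condition. By Theorem 2, it has a continuous synthesis in the whole of $R^6$, with feedback continuous off one ray.

*Example 2* For the nonholonomic integrator

$$\dot x=yu^1,\qquad\dot y=u^2,\qquad\dot z=u^1,\qquad |u^1|,|u^2|\le1,$$

the familiar two-stage steering of chained systems gives an explicit continuous synthesis in $R^3$. Off the $z$-axis, put $u^1=1$ and let $u^2$ be the time-optimal feedback for $\dot x=y$, $\dot y=u^2$. Its trajectories and its transfer time $\theta(x,y)$ are continuous in the initial point (*cf.* Example 2 in [6]). On the axis, put $u^2=0$ and $u^1=-\operatorname{sign}z$. Then $T=\theta+|z+\theta|$. If the cells are cut along the invariant surface $z+\theta=0$, each has a single successor, reached at a nonzero angle, as in [6].

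*Example 3* Lemma 1 is false for $r=2$. In cylindrical coordinates on $R^3$, let $D$ be the overtwisted contact structure $\cos\rho\,dz+\rho\sin\rho\,d\vartheta=0$. If $\partial_s$ were horizontal in global coordinates, $D$ would have an equation

$$\cos\Theta\,dy^1+\sin\Theta\,dy^2=0,\qquad \partial_s\Theta\ne0.$$

The map $(s,y)\mapsto(\Theta,y)$ would then embed $D$ in the standard contact structure, contrary to Bennequin's theorem [5]. We do not know whether the equivalence in Theorem 2 holds for all objects with two controls.

*Example 4* Theorem 1 does not follow from continuity of $T$ and $\Phi$ alone. For $n\ge5$, let $G\subset R^n$ be the interior of one of Newman's compact contractible manifolds with non-simply connected boundary. It is not homeomorphic to $R^n$. By [2], it carries a complete CAT$(-1)$ metric, and motion along geodesics toward $x_1$ is a continuous semiflow with continuous arrival time. By Theorem 1, however, no object has a continuous synthesis in $G$, not even $\dot x=u$.
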